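\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\den}{D}
\DeclareMathOperator{\her}{Herm}
\DeclareMathOperator{\NE}{NE}

\begin{document}

\title[Multiplayer minimax by least squares]{Semidefinite network games: multiplayer minimax by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a semidefinite network game, every node of a graph chooses a density matrix and collects a bilinear payoff from each incident edge. Ickstadt, Theobald, Tsigaridas and Varvitsiotis proved that, if the payoffs of all players add up to zero, then the Nash equilibria are the projection of the optimal set of an explicit semidefinite program. We give a short, self-contained proof of this theorem. We prescribe the objective value zero and minimize the violation of the matrix inequalities. The smallest violation turns out to be orthogonal to another admissible violation, and so it vanishes. The proof needs only compactness and the diagonalization of Hermitian matrices. It uses no duality, minimax or fixed point theorem, and it establishes the existence of equilibria along the way.
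\end{abstract}

\maketitle

\section{Introduction}

In a two-player zero-sum matrix game, the equilibria are the optimal solutions of a linear program. This remains true for any number of players if they interact in pairs along the edges of a graph and their payoffs add up to zero. For these \emph{zero-sum polymatrix games}, the link to linear programming is due to Br\`egman and Fokin \cite{bregman-fokin}, and it was developed by Daskalakis and Papadimitriou \cite{das-pap} and by Cai and Daskalakis \cite{cai-das}. Cai, Candogan, Daskalakis and Papadimitriou \cite{ccdp} describe the equilibria by a linear program of polynomial size. They prove its correctness twice, once from Nash's theorem and once from linear programming duality.

\emph{Semidefinite games} \cite{sdp-games} replace probability vectors by density matrices; they also arise as non-interactive quantum games \cite{jain-watrous}. Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} introduced their network version. The main theorem of that work \cite[Theorem~4.5]{ittv} identifies the Nash equilibria of a zero-sum semidefinite network game with the projection of the optimal set of a semidefinite program. Lin, Piliouras, Sim and Varvitsiotis \cite{lpsv} show that the time averages of no-regret learning approach these equilibria.

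The difficulty in the theorem lies in showing that the program has value zero. The table lists the available routes to this fact, together with the result on which each of them depends.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Route & Depends on \\
\hline
Dual program \cite{ittv} & Strong duality for conic programs \\
\hline
Equilibrium existence, as in \cite{ccdp} & A fixed point theorem \cite{glicksberg} \\
\hline
Two-player reduction, as in \cite{bregman-fokin} & Minimax for compact convex sets \\
\hline
Learning dynamics \cite{lpsv} & A no-regret algorithm and its analysis \\
\hline
This work & Compactness and diagonalization \\
\hline
\end{tabular}
\end{table}

We fix the objective value at zero, add a Hermitian error term $V_i$ to the matrix inequality of player $i$, and make $V=(V_1,\ldots,V_N)$ as short as possible. The proof then consists of three observations:
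\begin{enumerate}
\item Each $V_i$ is positive semidefinite, so it is a multiple of a strategy $Z_i$.
\item The profile $Z$ supplies another admissible error term, orthogonal to $V$.
\item If the shortest vector of a convex set is orthogonal to a vector of that set, then it is zero.
\end{enumerate}

The ingredients have classical origins. Brown and von Neumann \cite{brown-vn} measure the failure of optimality by a sum of squared positive regrets. Nikaid\^o \cite{nikaido} proves the minimax theorem with a quantity of this kind, and Calder \cite{calder} gives a simplified account of his proof. The orthogonality in (2) is the matrix form of the identity behind the regret matching of Hart and Mas-Colell \cite{hart-mascolell}, which builds on Blackwell's approachability \cite{blackwell}; see \cite{cba} for versions over general cones. Observation (3) is the nearest-point computation familiar from proofs of the separation theorem. Our contribution is the relaxation \eqref{eq:K}, in which these ideas reduce to a single use of Pythagoras' theorem. Section~\ref{sec:comparison} compares the proofs in more detail. The results of \cite{ittv} on recognition and on complementarity problems are not treated here.

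\section{Preliminaries}

\subsection{Linear algebra}
For $\cA=\C^k$ with $k\ge1$, let $\her(\cA)$ be the real vector space of Hermitian $k\times k$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$. The squared norm $\|A\|^2=\langle A,A\rangle$ is the sum of the squared eigenvalues of $A$. Inner products and squared norms of tuples of matrices are summed over the components. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\id$ for the identity matrix. The \emph{density matrices} form the nonempty compact convex set
\[
\den(\cA)=\{S\in\her(\cA) : S\succeq0,\ \tr(S)=1\}.
\]
For $A\in\her(\cA)$ and $t\in\R$ we have
\begin{equation}\label{eq:test}
A\preceq t\,\id \quad\Longleftrightarrow\quad \langle S,A\rangle\le t \ \text{ for all } S\in\den(\cA).
\end{equation}
Indeed, the left side says that $\langle xx^\dagger,A\rangle\le t$ for all unit vectors $x$, and diagonalization shows that $\den(\cA)$ is the convex hull of these matrices $xx^\dagger$.

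\subsection{Semidefinite programming}
A \emph{spectrahedron} is the solution set of finitely many linear equations and linear matrix inequalities, and a \emph{semidefinite program} (SDP) optimizes a linear function over such a set. Projections of spectrahedra are called \emph{SDP-representable}.

\section{The Model}

We use the model of \cite{ittv}. A \emph{semidefinite network game} $\Gamma$ is played on a simple undirected graph with node set $[N]=\{1,\ldots,N\}$, in which $N(i)$ denotes the set of neighbors of $i$. Player $i$ has the strategy set $\cX_i=\den(\cA_i)$, where $\cA_i=\C^{k_i}$, and $\cX=\cX_1\times\cdots\times\cX_N$ is the set of \emph{profiles}. Every ordered pair $(i,j)$ of neighbors carries a matrix $R_{ij}\in\her(\cA_i\otimes\cA_j)$. At a profile $X$, player $i$ receives
\[
p_i(X)=\sum_{j\in N(i)}\langle R_{ij},X_i\otimes X_j\rangle,
\]
and we set $p(X)=(p_1(X),\ldots,p_N(X))$.

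We call $\Gamma$ \emph{zero-sum} if $\sum_i p_i$ vanishes on $\cX$. Nothing is assumed about the individual edges. Write $(S_i,X_{-i})$ for the profile obtained from $X$ by replacing $X_i$ with $S_i$. Then $X$ is a \emph{Nash equilibrium} if
\[
p_i(S_i,X_{-i})\le p_i(X)\quad\text{for all } i\in[N] \text{ and } S_i\in\cX_i.
\]
The set of these profiles is denoted by $\NE(\Gamma)$.

\section{Nash equilibria in zero-sum semidefinite network games}

We first write the equilibrium condition as a matrix inequality, and then prove the theorem.

\subsection{Payoff operators and regret matrices}
The expression $\langle R_{ij},X_i\otimes X_j\rangle$ is a real bilinear form in the Hermitian matrices $X_i$ and $X_j$. Hence it equals $\langle X_i,\Phi_{ij}(X_j)\rangle$ for a unique linear map $\Phi_{ij}:\her(\cA_j)\to\her(\cA_i)$. These maps are the \emph{payoff operators} of \cite{ittv}, restricted to Hermitian matrices. With $\Phi_i(X)=\sum_{j\in N(i)}\Phi_{ij}(X_j)$, which does not depend on $X_i$, we have
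\[
p_i(S_i,X_{-i})=\langle S_i,\Phi_i(X)\rangle .
\]
By \eqref{eq:test}, a profile $X$ therefore satisfies
\begin{equation}\label{eq:nash}
X\in\NE(\Gamma)\quad\Longleftrightarrow\quad \Phi_i(X)\preceq p_i(X)\,\id\ \text{ for all } i\in[N].
\end{equation}
We call $M_i(X)=\Phi_i(X)-p_i(X)\,\id$ the \emph{regret matrix} of player $i$, and we set $M(X)=(M_1(X),\ldots,M_N(X))$. Since $\tr(X_i)=1$, a player's strategy is orthogonal to her regret matrix:
\begin{equation}\label{eq:orth}
\langle X_i,M_i(X)\rangle=p_i(X)-p_i(X)=0\quad\text{for all } X\in\cX.
\end{equation}

\subsection{Semidefinite representability via least squares}
The next lemma provides the point with objective value zero.

\begin{lemma}\label{lem:zero}
If $\Gamma$ is zero-sum, then there exist $X\in\cX$ and $w\in\R^N$ such that $\sum_i w_i=0$ and $\Phi_i(X)\preceq w_i\id$ for all $i\in[N]$.
\end{lemma}

\begin{proof}
Let $\cK$ be the closed convex set of all triples $(w,X,V)$ in $\R^N\times\cX\times\prod_i\her(\cA_i)$ with
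\begin{equation}\label{eq:K}
\sum_i w_i=0\qquad\text{and}\qquad \Phi_i(X)\preceq w_i\id+V_i\ \text{ for all } i\in[N].
\end{equation}
Because the game is zero-sum,
\begin{equation}\label{eq:member}
(p(Z),Z,M(Z))\in\cK\quad\text{for every } Z\in\cX .
\end{equation}
In particular, $\cK$ is nonempty. As $\cX$ is compact, a bound on $\|V\|$ in \eqref{eq:K} bounds every $w_i$ from below, and then $\sum_i w_i=0$ bounds it from above. So, by compactness, we can choose $(w,X,V)\in\cK$ with $\|V\|$ minimal. We have to show that $V=0$.

If some $V_i$ had a negative eigenvalue, then replacing that eigenvalue by zero would preserve \eqref{eq:K} and decrease $\|V\|$. Thus $V_i\succeq0$, and so $V_i=\tr(V_i)\,Z_i$ for some $Z_i\in\cX_i$ (any $Z_i$ will do if $V_i=0$). For the profile $Z=(Z_1,\ldots,Z_N)$, equation \eqref{eq:orth} gives
\[
\langle V,M(Z)\rangle=\sum_i\tr(V_i)\,\langle Z_i,M_i(Z)\rangle=0 .
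\]
By \eqref{eq:member}, the segment from $(w,X,V)$ to $(p(Z),Z,M(Z))$ lies in $\cK$. Hence, for $0<t\le1$,
\[
\|V\|^2\le\|(1-t)V+tM(Z)\|^2=(1-t)^2\|V\|^2+t^2\|M(Z)\|^2 .
\]
This says that $(2-t)\|V\|^2\le t\,\|M(Z)\|^2$, and letting $t\to0$ yields $V=0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.5]{ittv}}]\label{th:main}
Let $\Gamma$ be a zero-sum semidefinite network game, and let $P^*(\Gamma)$ be the optimal set of the semidefinite program
\begin{equation}\label{eq:P}\tag{$P(\Gamma)$}
\begin{aligned}
\min_{w,X}\quad & \sum_{i\in[N]} w_i\\
\text{\rm s.t.}\quad & \Phi_i(X)\preceq w_i\id, && i\in[N],\\
& X_i\succeq0,\ \ \tr(X_i)=1,\ \ w_i\in\R, && i\in[N].
\end{aligned}
\end{equation}
The optimal value is zero, it is attained, and
\[
P^*(\Gamma)=\big\{(p(X),X) : X\in\NE(\Gamma)\big\}.
\]
Moreover, $P^*(\Gamma)$ is a spectrahedron. Hence its projection onto the $X$ coordinates, which is $\NE(\Gamma)$, is nonempty and SDP-representable.
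\end{theorem}

The passage from the lemma to the theorem is the usual best response argument, as in \cite{ccdp,ittv}.

\begin{proof}
Let $(w,X)$ be feasible. Taking $S=X_i$ in \eqref{eq:test} gives $w_i\ge p_i(X)$ for all $i$. Thus $\sum_i w_i\ge\sum_i p_i(X)=0$, with equality if and only if $w=p(X)$. By Lemma~\ref{lem:zero}, equality holds at some feasible point. So the optimal value is zero, and the optimal solutions are exactly the feasible points of the form $(p(X),X)$. By \eqref{eq:nash}, the point $(p(X),X)$ is feasible if and only if $X\in\NE(\Gamma)$. Finally, $P^*(\Gamma)$ is a spectrahedron, since it is cut out by the constraints of \eqref{eq:P} and the equation $\sum_i w_i=0$.
\end{proof}

\begin{remark}
Both proofs apply unchanged if Hermitian matrices are replaced throughout by real symmetric matrices, or by real diagonal matrices. In the diagonal case the strategies are probability vectors, and we recover the linear programming characterization of \cite[Theorem~1]{ccdp}.
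\end{remark}

\section{Relationship to other proofs}\label{sec:comparison}

For $N=2$, Lemma~\ref{lem:zero} states that $p_1(S_1,X_2)\le w_1\le p_1(X_1,S_2)$ for all strategies $S_1$ and $S_2$. Thus the lemma contains von Neumann's minimax theorem, and any proof of it has to establish or import a result of that strength.

\medskip
\noindent{\bf Duality.}
The proof in \cite{ittv} computes the adjoint of $(\Phi_1,\ldots,\Phi_N)$, derives the dual of \eqref{eq:P} from a Lagrangian, checks strict feasibility of both programs, bounds the dual objective and invokes strong conic duality. The proof of Lemma~\ref{lem:zero} replaces all of these steps, as well as the proof of the duality theorem itself.

\medskip
\noindent{\bf Fixed points.}
By \eqref{eq:nash}, any equilibrium $X$ satisfies the lemma with $w=p(X)$. One may therefore quote Glicksberg's existence theorem \cite{glicksberg}, just as Nash's theorem is quoted in \cite{ccdp}. This is brief on the page, but it leaves the whole content of the lemma to a fixed point theorem.

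\medskip
\noindent{\bf Minimax.}
The lemma also follows from the minimax theorem for the function $\sum_i\langle Y_i,\Phi_i(X)\rangle$ on $\cX\times\cX$, which vanishes on the diagonal. Combined with the elementary proof of Nikaid\^o and Calder \cite{nikaido,calder}, this is the closest self-contained argument that we know. In Calder's presentation one minimizes an integral of squared positive regrets over the product of two convex bodies, differentiates under the integral sign, and integrates again so that skew-symmetry cancels a fourfold integral. In \eqref{eq:K}, one matrix $V_i$ accounts for all deviations of player $i$, so no measure is needed. Since $V_i$ is a free variable, the objective is a plain sum of squares and no positive part has to be differentiated. The reduction to two players disappears as well.

\medskip
\noindent{\bf Learning.}
A no-regret proof \cite{cai-das,lpsv} constructs a sequence of plays, bounds its regret, averages it and extracts a limit point. Our profile $Z$ is the matrix analogue of one round of regret matching \cite{hart-mascolell}. Since we start at a minimizer, this one round suffices.

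\section{Conclusion}

We have derived the semidefinite description of the Nash equilibria of zero-sum semidefinite network games, and their existence, from one least squares problem. In the key lemma, the network structure serves only to make $\Phi_i$ linear, and the zero-sum property serves only to give \eqref{eq:member}. The rest is the fact that a smallest violation is positive semidefinite and can therefore be played as a strategy.

\begin{thebibliography}{99}

\bibitem{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6(1):1--8, 1956.

\bibitem{bregman-fokin}
L.~M. Br\`egman and I.~N. Fokin.
On separable non-cooperative zero-sum games.
\emph{Optimization}, 44(1):69--84, 1998.

\bibitem{brown-vn}
G.~W. Brown and J.~von Neumann.
Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games I}, pages 73--79. Princeton University Press, 1950.

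\bibitem{ccdp}
Y.~Cai, O.~Candogan, C.~Daskalakis, and C.~Papadimitriou.
Zero-sum polymatrix games: A generalization of minmax.
\emph{Math. Oper. Res.}, 41(2):648--655, 2016.

\bibitem{cai-das}
Y.~Cai and C.~Daskalakis.
On minmax theorems for multiplayer games.
In \emph{Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms}, pages 217--234, 2011.

\bibitem{calder}
J.~Calder.
An elementary proof of a minimax theorem.
arXiv:2511.19416, 2025.

\bibitem{das-pap}
C.~Daskalakis and C.~H. Papadimitriou.
On a network generalization of the minmax theorem.
In \emph{Proc. ICALP 2009}, pages 423--434. Springer, 2009.

\bibitem{glicksberg}
I.~L. Glicksberg.
A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\emph{Proc. Amer. Math. Soc.}, 3(1):170--174, 1952.

\bibitem{cba}
J.~Grand-Cl\'ement and C.~Kroer.
Conic Blackwell algorithm: Parameter-free convex-concave saddle-point solving.
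arXiv:2105.13203, 2021.

\bibitem{hart-mascolell}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem{sdp-games}
C.~Ickstadt, T.~Theobald, and E.~Tsigaridas.
Semidefinite games.
arXiv:2202.12035, 2022.

\bibitem{ittv}
C.~Ickstadt, T.~Theobald, E.~Tsigaridas, and A.~Varvitsiotis.
Semidefinite network games: multiplayer minimax and complementarity problems.
arXiv:2310.20333, 2023. Theorem~4.5 of the revised version is Theorem~4.1 of the first version.

\bibitem{jain-watrous}
R.~Jain and J.~Watrous.
Parallel approximation of non-interactive zero-sum quantum games.
In \emph{Proc. 24th IEEE Conference on Computational Complexity}, pages 243--253, 2009.

\bibitem{lpsv}
W.~Lin, G.~Piliouras, R.~Sim, and A.~Varvitsiotis.
No-regret learning and equilibrium computation in quantum games.
\emph{Quantum}, 8:1569, 2024.

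\bibitem{nikaido}
H.~Nikaid\^o.
On a method of proof for the minimax theorem.
\emph{Proc. Amer. Math. Soc.}, 10(2):205--212, 1959.

\end{thebibliography}

\end{document}
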